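# The Locality Gap of Double-Pivot Local Search for Metric Universal Facility Location Is Exactly 5

Claude

*Autonomous unpublished manuscript*

## Abstract

Pandit, Garg, Khandekar and Kumar [1] added a `Double_Pivot` operation to the local search of Mahdian and Pál [2] for metric universal facility location with splittable demands, and bounded its locality gap by 7. Later analyses of similar operations reached 6. The best published approximation ratio, $5+\epsilon$, uses operations that estimate the cost of a move more sharply [8]. We determine how far the bound of [1] can be improved when the algorithm is left unchanged.

Suppose that the search multiplies facility costs by $\lambda>0$. We show that every local optimum costs at most $4+\lambda$ times the facility cost plus $1+4/\lambda$ times the service cost of any solution. We also construct examples, with hard capacities on a tree metric, which show that neither coefficient can be lowered while the other is kept. The locality gap is therefore exactly $1+4/\lambda$ for $\lambda\le1$, and exactly 5 without scaling. The examples also show that no choice of $\lambda$ brings the gap down to 4.36.

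## 1 Problem Definitions

### 1.1 1-CFL

An instance has facilities $F$, clients $C$, and a metric $c$ on $F\cup C$. Client $j$ has a demand $d_j$, which may be split among facilities. Serving one unit of it from $i$ costs $c_{ij}$. Every facility has an opening cost and a hard capacity. We must serve all demand from open facilities, within their capacities, at minimum total cost.

### 1.2 Universal Facility Location Problem

In universal facility location (UniFL), facility $i$ costs $G_i(u_i)$ when its load is $u_i$. Each $G_i$ is non-decreasing and left-continuous, with values in $[0,\infty]$. We recover 1-CFL by letting $G_i$ be zero at load zero, the opening cost up to the capacity, and infinite beyond it.

We write $C_f(S)$ and $C_s(S)$ for the facility and service costs of a solution $S$, and $C(S)$ for their sum. All solutions considered have finite cost. As in the analysis of [1], the capacity allocated at a facility is taken to equal its load.

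Section 2 recalls the algorithm and earlier work. Section 3 gives the examples and then proves the matching upper bound.

## 2 Algorithm

**The operations.** The algorithm of [1] applies the following operations for as long as one of them has negative cost.

- `add`$(s,\delta)$: Raise the allocation at $s$ by $\delta\ge0$ and reassign the clients optimally within the allocations. The cost is $G_s(u_s+\delta)-G_s(u_s)$ plus the change in service cost.

- `Single_Pivot`$(s,\Delta)$: Change the loads by a vector $\Delta$ whose entries sum to zero, shipping all displaced demand through the facility $s$. The cost is estimated as $\sum_i\big(G_i(u_i+\Delta_i)-G_i(u_i)+c_{si}|\Delta_i|\big)$.

- `Double_Pivot`$(s_1,s_2,\Delta_1,\Delta_2)$: Make two such shipments together. The estimate is
$$\sum_i\big(G_i(u_i+\Delta_{1i}+\Delta_{2i})-G_i(u_i)+c_{s_1i}|\Delta_{1i}|+c_{s_2i}|\Delta_{2i}|\big).$$

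With *scaling* $\lambda>0$, the search uses $\lambda G_i$ in place of $G_i$. The *locality gap* $\Gamma(\lambda)$ is the supremum, over all instances, of the ratio between the cost of a local optimum and the optimal cost. Both costs are measured with the original $G_i$.

**Earlier work.** Pál, Tardos and Wexler [3] proved a bound of 9 for 1-CFL. For UniFL, the first two operations give 8 [2], and [1] proves $\Gamma(1)\le7$. Operations with two centres gave 6, or $3+2\sqrt2$ after scaling, in the work of Zhang, Chen and Ye [4] on 1-CFL and of Garg et al. [5] and Angel et al. [6] on UniFL.

Bansal, Garg and Gupta obtained $5+\epsilon$ for 1-CFL [7] and for UniFL [8]; see [9] for a recent account. Their exchanges also take credit for moving further clients into unused capacity. The pivot estimates contain no such credit, and our upper bound shows that it is not needed to reach a gap of 5.

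Our examples extend the star-shaped example of [4], to which the lower bound $1+4/\lambda$ is essentially due. We add costly leaves and a costly facility at the centre to obtain the other two lower bounds.

The upper bound uses four known ideas:

- a facility borrows capacity from the next one in a sorted order [3];
- spare capacity reduces the amount to be borrowed [4];
- an allocation is an average of allocations with at most one partly filled facility [7, 8, 9];
- fractional assignments can be rounded as by Shmoys and Tardos [10].

The new steps are a stronger use of `add` (Lemma 3.3), a random rerouting of the exchange graph, and a packing bound for double pivots (Lemma 3.9).

We study only the locality gap, and make no new claim about running time. We do not determine $\Gamma(\lambda)$ for $\lambda>1$. Our upper bound uses `Double_Pivot`, so it does not cover the algorithm of [2] or the simpler 1-CFL algorithm of [1].

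## 3 Analysis

**The Example.** Fix $\alpha\in(1/3,1/2)$, $g\in\{0,1\}$ and a large integer $N$. Put
$$\rho=\frac{1-2\alpha}{3-2\alpha},\qquad \beta=(1-\alpha)\rho,\qquad\text{so that}\qquad 2\alpha+\rho+2\beta=1. \tag{1}$$

The metric is that of a tree with a centre and $N$ branches. Branch $i$ has a *spoke* of length 1 from the centre to $s_i$, followed by an edge of length $\rho$ to a leaf $t_i$. Two more facilities, $s_0$ and $t_0$, lie at the centre.

| Facility | Capacity | Opening cost times $\lambda$ |
|---|---|---|
| $s_i$, $i\ge1$ | $1$ | $1$ |
| $t_i$, $i\ge1$ | $1-\alpha$ | $\beta$ |
| $s_0$ | $N\alpha$ | $gN\alpha$ |
| $t_0$ | $2N\alpha$ | $gN\alpha+2$ |

Each leaf has a client of demand $1-\alpha$. Each spoke has a client of demand $\alpha$, at distance $(1-g)/2$ from the centre. The centre has a client of demand $N\alpha$.

In the solution $S$, facility $s_i$ serves branch $i$ and $s_0$ serves the centre. In $S^*$, facility $t_i$ serves its leaf and $t_0$ serves everything else.

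**Lemma 3.1** *$S$ is locally optimum under scaling $\lambda$.*

*Proof.* Adding $t_0$ saves at most $gN\alpha$ in service cost, which is less than its scaled cost.

Suppose that $t_0$ stays closed. Charge an extra $g$ per unit served at $s_0$, which adds at most $gN\alpha$ to any assignment. The central client then pays at least $gN\alpha$. A spoke client pays at least $(1+g)/2$ per unit, as it does in $S$. A leaf client pays at least $\rho$ per unit unless its own leaf is open. So the assignment of $S$ is optimal, and adding $t_i$ saves at most $\beta$. No `add` improves $S$.

Now consider a single or double pivot operation, with its shipments routed along the tree. Among $s_1,\dots,s_N$, suppose it closes $k_0$ facilities on branches without a pivot and $k_1\le2$ on branches with one. A facility of the first kind ships at least one unit inwards along its spoke. At least $\alpha$ units cross the spoke of a facility of the second kind inwards, since its leaf holds only $1-\alpha$.

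If $t_0$ is opened, its cost covers the savings at $s_0$ and at the $k_1$ facilities. Shipping covers the other $k_0$.

If $t_0$ is not opened, the load at the centre cannot rise. The outward traffic on the spokes is then at least the inward traffic, and exceeds it by $N\alpha$ if $s_0$ is closed. The leaves receive at least $k_1$ units. This requires at least $2k_1$ open leaves, because $1-\alpha<1$ and $3(1-\alpha)<2$. The operation thus pays at least $2k_0+k_1(2\alpha+\rho+2\beta)$, plus $N\alpha$ if it closes $s_0$. By (1), this covers its savings. ∎

**Theorem 3.2** *The following hold for every $\lambda>0$, even for 1-CFL on tree metrics.*

1. *$\Gamma(\lambda)\ge1+4/\lambda$.*
2. *Suppose that $C(S)\le p\,C_f(S^*)+q\,C_s(S^*)$ for all local optima $S$ and all solutions $S^*$. Then $q\ge1+4/\lambda$. If $q=1+4/\lambda$, then $p\ge4+\lambda$.*
3. *$\Gamma(\lambda)\ge157/36>4.36$.*

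*Proof.* Divide all costs by $N$ and let $N\to\infty$. The limits are
$$C_f(S)=\frac{1+g\alpha}{\lambda},\quad C_s(S)=\beta+\frac{\alpha(1+g)}2,\quad C_f(S^*)=\frac{\beta+g\alpha}{\lambda},\quad C_s(S^*)=\frac{\alpha(1-g)}2 .$$
For $g=0$, equation (1) gives
$$C(S)=\Big(2+\frac1{1-\alpha}+\lambda\Big)C_f(S^*)+\Big(1+\frac4\lambda\Big)C_s(S^*).$$
As $\alpha\to1/2$, the first coefficient tends to $4+\lambda$, while $C_f(S^*)/C_s(S^*)$ stays positive and tends to zero. This proves parts 1 and 2.

As $\alpha\to1/3$ we have $\beta\to2/21$. The ratio $C(S)/C(S^*)$ tends to $(42+11\lambda)/(4+7\lambda)$ for $g=0$, and to $28/9+\lambda$ for $g=1$. The first is at least $223/51>157/36$ when $\lambda\le5/4$. The second is at least $157/36$ when $\lambda\ge5/4$. ∎

**The Service Cost.** We turn to the upper bound, taking $\lambda=1$ until Theorem 3.11. Let $S$ be a local optimum of an arbitrary instance and $S^*$ any solution, with loads $u$ and $u^*$.

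Call $s$ a *source* if $D_s=u_s-u_s^*>0$, and call $t$ a *sink* if $U_t=u_t^*-u_t>0$. Define
$$a_s=G_s(u_s)-G_s(u_s^*),\qquad b_t=G_t(u_t^*)-G_t(u_t),\qquad A=\sum_sa_s,\qquad B=\sum_tb_t .$$
Removing $D_s$ units from $s$ saves $a_s$, and adding at most $U_t$ units to $t$ costs at most $b_t$.

We use the following known fact ([2]; [1, Lemma 3.1]): if no `add` improves $S$, then $C_s(S)\le C(S')$ for every solution $S'$. Replacing $G_i$ by $\max\{0,G_i(\cdot)-G_i(u_i)\}$ does not change the cost of any `add`. Hence, if $S'$ has loads $u'$,
$$C_s(S)\le C_s(S')+\sum_i\max\{0,G_i(u_i')-G_i(u_i)\}. \tag{2}$$
In particular, $\sigma=B+C_s(S^*)-C_s(S)$ is non-negative. The next lemma lets us pay for extra uses of a sink with shipping cost and $\sigma$.

**Lemma 3.3** *Let $\xi_{st}\ge0$, with $\xi_{st}=0$ unless $U_t\le D_s$. Suppose that $\sum_s\xi_{st}\le1$ for every sink and $\sum_t\xi_{st}U_t\le D_s$ for every source. Then*
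$$\sum_{s,t}\xi_{st}(b_t-U_tc_{st})\le2\sigma .$$

*Proof.* Give the pair $(s,t)$ the profit $b_t-U_tc_{st}$. Call an assignment of some sinks to sources *feasible* if the sinks assigned to each $s$ have $\sum U_t\le D_s$. Given one, modify $S^*$ by moving $U_t$ units from each assigned sink $t$ to its source. No source exceeds its load in $S$. By (2) and the triangle inequality, the total profit is at most $\sigma$.

We now round $\xi$ as in [10]. For each $s$, list the masses $\xi_{st}$ by non-increasing $U_t$ and cut the list into groups of mass one, the last possibly smaller. This is a fractional matching of sinks to groups, so some integral matching has at least the same profit.

The sinks matched to first groups form a feasible assignment. A sink matched to a later group is no larger than the weighted average size in the preceding group. So these sinks also form a feasible assignment. Each of the two has profit at most $\sigma$. ∎

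**The Exchange Graph.** By [1, Lemma 3.2] and cycle cancelling, there is a flow $y$ from sources to sinks whose support is a forest and which satisfies
$$\sum_ty_{st}=D_s,\qquad \sum_sy_{st}=U_t,\qquad Y:=\sum_{s,t}c_{st}y_{st}\le C_s(S)+C_s(S^*). \tag{3}$$

A source $s$ *owns* the sink $t$, and the edge $(s,t)$, if $U_t\le D_s$ and $y_{st}\ge3U_t/4$. A sink has at most one owner. Since the support is a forest, we can order the sources so that the owner of each sink precedes the other neighbours of that sink. We process the sources in this order, making random choices.

When a source is processed, it may choose an unowned edge of its own, and the destination of that edge becomes its *target*. It may also *divert* all the sinks it owns to its target. The *destination* of an edge $(s,t)$ is $t$, unless another source has diverted $t$. In that case it is the target of that source.

The destinations of the edges at $s$ are known before $s$ is processed. By induction, the destination of an unowned edge is never diverted. The route from $s$ to a destination leaves each intermediate sink by its owned edge and each intermediate source by an unowned edge. It never backtracks, so it is a simple path in the forest. Thus different edges at $s$ have different destinations.

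**Processing a source.** Consider the polytope of vectors $X\ge0$, indexed by the edges at $s$, such that

- $\sum_eX_e=D_s$;
- $X_e=y_e$ if $e$ is owned;
- $X_e\le3U_q/4$ if $e$ is unowned and its destination $q$ has $U_q\le D_s$.

The vector $(y_e)$ lies in this polytope. For an edge to an undiverted sink, this follows from the definition of ownership. For an edge to a diverted sink, it is checked in Case 4 below. Choose a random vertex $X$ with mean $(y_e)$.

Let $Q$ consist of the sinks owned by $s$ and the destinations of the edges at their upper bounds. We call these the *private* sinks of $s$. For $q\in Q$, let $k_q$ be the corresponding coordinate of $X$ and let $\theta_q=U_q-k_q$. Then
$$U_q\le D_s,\qquad 0\le\theta_q\le k_q/3,$$
and $\theta_q=k_q/3$ if $s$ does not own $q$. Put $w=\sum_Qk_q$, $\theta=\sum_Q\theta_q$ and $r=D_s-w$.

Since $X$ is a vertex, at most one other coordinate is positive, and it equals $r$. If $r>0$, the destination $\tau$ of that edge is the target of $s$. We then have $r\le U_\tau$, and we put $\ell=c_{s\tau}$. If $r=0$, put $\ell=0$.

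An *allocation* is a vector $m$ on $Q$ with $0\le m_q\le U_q$. Write
$$|m|=\sum_qm_q,\qquad K(m)=\sum_{q:\,m_q>0}(b_q+m_qc_{sq}).$$
The source may send one *token* to its target. A token has a volume $0<v\le U_\tau$ and an allocation $m$ with $|m|=D_s-v$. It is of one of two kinds.

- A *plain* token must satisfy $v\ge D_s/2$ or $v>U_\tau/2$. For it we put $m'=0$.
- A *lending* token has a second allocation $m'$ with $|m'|=v$, which another source will use.

The *value* of a token is
$$\mathrm{val}=a_s-K(m)-K(m')-2v\ell .$$

The source acts according to the first case that applies.

*Case 1: $r\le\theta$.* It sends no token. There is an allocation $m$ with $|m|=D_s$, and a single pivot at $s$ gives $a_s\le K(m)$.

*Case 2: $r>U_\tau/2$ or $w\le r$.* It sends a plain token with $v=r$ and $m_q=k_q$.

*Case 3: $w<r+2\theta$.* Let $\kappa=(w-r)/\theta\in(0,2)$ and $\pi=\kappa/(\kappa+2)<1/2$. With probability $\pi$, the source sends a lending token with
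$$v=r-\theta,\qquad m_q=U_q,\qquad m'_q=k_q-(1+\kappa)\theta_q .$$
Otherwise it sends a plain token with
$$v=D_s/2=r+\kappa\theta/2,\qquad m_q=k_q-\kappa\theta_q/2 .$$
The second volume is less than $2r\le U_\tau$. The expected volume is $r$, since $(1-\pi)\kappa/2=\pi$.

*Case 4: $w\ge r+2\theta$.* The source diverts all the sinks it owns. It sends a lending token with $v=r-\theta$, $m_q=U_q$ and $m'_q\le k_q-3\theta_q$. Such an $m'$ exists because $w-3\theta\ge r-\theta$. It vanishes on the sinks that $s$ does not own. Every unowned edge at a diverted sink has flow at most $\theta<r\le U_\tau/2$, which gives the upper bound promised above.

The whole process has finitely many outcomes. For the accounting, a source *books* $v$ at its target if it sends a token. It books $U_q$ at each sink $q$ that it diverts, and $k_q$ at each other private sink. Let $V_t$ be the total booked at $t$. With $Q'\subseteq Q$ denoting the sinks diverted by $s$, let
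$$L_s=\sum_{q\in Q}k_qc_{sq}+r\ell-\sum_{q\in Q'}\theta_q(c_{sq}+\ell).$$

**Lemma 3.4** *We have $\sum_s\mathbb E L_s\le Y$. For every sink $t$ we have $\mathbb EV_t\le U_t$, and this also holds conditionally on $t$ not being diverted.*

*Proof.* The first two terms of $L_s$ are the cost of shipping $X$ from $s$ to the destinations. These are fixed before $X$ is drawn, so in expectation we may replace $X$ by $y$. If a source $s$ diverts $q$, the unowned edges at $q$ carry $\theta_q$ in total. The distance to the destination of each of them rises by at most $c_{sq}+\ell$. The last term of $L_s$ cancels this increase, which proves the first claim.

For an unowned edge $e$ at $s$, define $V(e)$ as the amount that $s$ books at the destination of $e$. If $s$ diverts sinks to that destination, add $V(e')$ for all unowned edges $e'$ at those sinks.

We claim that $V(e)$ has expectation at most $y_e$, given any history before $s$. Use backward induction on the order of the sources, and fix $X$. If nothing is diverted along $e$, the expected booking is at most $X_e$. Otherwise we are in Case 4, and by induction the expectation is at most $(r-\theta)+\sum_{Q'}\theta_q\le r=X_e$. Averaging over $X$ proves the claim.

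Now condition on the history up to and including the owner of $t$, if there is one. If $t$ is diverted, then $V_t=U_t$. Otherwise $V_t$ is the flow on its owned edge, if any, plus the sum of $V(e)$ over its unowned edges. Its expectation is then at most $\sum_sy_{st}=U_t$. ∎

**Lemma 3.5** *Fix the history before $s$ and the vertex $X$. There are numbers $0\le\xi_q\le k_q/U_q$ such that*
$$a_s\le2L_s+\mathbb E[\mathrm{val}]+\sum_{q\in Q'}2b_q+\sum_{q\in Q\setminus Q'}\Big(\frac{k_q}{U_q}b_q+\xi_q(b_q-U_qc_{sq})\Big),$$
*where $\mathrm{val}=0$ if no token is sent.*

*Proof.* In Case 1 put $v=0$ and $m'=0$. In every case,
$$a_s\le\mathbb E[\mathrm{val}+K(m)+K(m')+2v\ell],\qquad \mathbb Ev\le r-\sum_{Q'}\theta_q .$$
So the multiples of $\ell$ in $2L_s$ cover $2\ell\,\mathbb Ev$. It remains to bound the contribution of each $q$ to $\mathbb E[K(m)+K(m')]$. Let $h_q=\mathbb E[m_q+m'_q]$.

If $q\in Q'$, then $h_q\le U_q+k_q-3\theta_q=2(k_q-\theta_q)$. The contribution is at most $2b_q+2(k_q-\theta_q)c_{sq}$, as required.

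If $q\notin Q'$, the contribution is at most $nb_q+h_qc_{sq}$, where $n=1+\pi$ in Case 3 and $n=1$ otherwise. We claim that
$$nU_q+h_q\le3k_q. \tag{4}$$
Outside Case 3, the left side is at most $2U_q\le8k_q/3$. In Case 3 we have $h_q=(1+\pi)k_q-\pi(1+\kappa)\theta_q$, and so
$$3k_q-nU_q-h_q=\frac{2-\kappa}{2+\kappa}\big(k_q-(1+\kappa)\theta_q\big)\ge0 .$$
Take $\xi_q=n-k_q/U_q$, so that $0\le\xi_q\le3/4\le k_q/U_q$. Then (4) says $h_q\le2k_q-\xi_qU_q$, which gives the stated bound. ∎

**The operations at a sink.** Fix a sink $\tau$, and consider all tokens that it receives in any outcome. We will combine tokens from different outcomes, which the next lemma permits.

**Lemma 3.6** *Two such tokens from different sources have disjoint sets of private sinks, and neither set contains $\tau$.*

*Proof.* Root the tree at $\tau$. The private sinks of a token lie below its source. Suppose that tokens from $s$ and $s'$ share a private sink $q$. Then one of the sources, say $s$, is an ancestor of the other. The route from $s'$ to $\tau$ enters $s$ from a sink $t$ that $s$ owns, and ownership does not depend on the outcome. The route from $s$ to $q$ must start with $(s,t)$, so it ends at $t$. But $q$ lies below $s'$, a contradiction. ∎

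From now on we measure demand in units of $U_\tau$, so that $U_\tau=1$. A *selection* is a set of tokens at $\tau$ from distinct sources. Its volume and value are the sums over its tokens. Tokens can take the following roles.

- A *leader* is one plain token, or a non-empty set of lending tokens. Its size is the largest volume in it.
- A *follower* is a plain token with $v\le1/2$, and hence $D_s\le2v$. It is either *whole*, with size $2v$, or *returning*, with size $v$.

A *batch* is a selection with roles of total size at most 1. It has either at most one leader and any number of followers, or two leaders and no follower. Every selection of volume at most $1/2$ is a batch, with its lending tokens as the leader and its plain tokens whole.

**Lemma 3.7** *Every batch $P$ satisfies*
$$\mathrm{val}(P)\le b_\tau+\sum_{\text{returning}}v\ell-\sum_{\text{plain leaders}}v\ell .$$

*Proof.* Consider a leader made of lending tokens $1,\dots,n$ with $v_1\ge\dots\ge v_n$. For $i>1$, pivot at the source of token $i$ and ship its excess according to $m_i$ and $(v_i/v_{i-1})m'_{i-1}$. Lemma 3.6 and local optimality give
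$$a_i-K(m_i)-v_i\ell_i\le K(m'_{i-1})+v_{i-1}\ell_{i-1}.$$
Summing over $i$, the total value of the leader is at most $a_1-K(m_1)-v_1\ell_1$. Call token 1 its *head*. A plain leader is its own head.

Now form one operation. Its pivots are the sources of the heads, together with $\tau$ if there are followers. There are at most two pivots.

- A head ships $m$ to its private sinks and $v$ to $\tau$. Apart from the cost of $\tau$, it saves at least $a_s-K(m)-v\ell$. For a plain token this equals $\mathrm{val}+v\ell$.
- A whole follower ships $D_s\le2v$ to $\tau$. It saves at least $\mathrm{val}$.
- A returning follower ships $D_s$ to the pivot $\tau$, which sends $m$ on to the follower's private sinks. It saves at least $a_s-K(m)-(2D_s-v)\ell\ge\mathrm{val}-v\ell$.

The load of $\tau$ grows by at most 1. By Lemma 3.6, no other sink $q$ grows by more than $U_q$. Local optimality therefore bounds the sum of these savings by $b_\tau$. ∎

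**Lemma 3.8** *Let $J=I\cup\{j\}$ be a selection with $\mathrm{vol}(I)\le1/2<\mathrm{vol}(J)$. There are batches inside $J$, with non-negative weights summing to 2, such that*

1. *every token of $J$ appears with weight at least 1;*
2. *the weighted sum of the volumes of the batches is at least 1;*
3. *every plain token leads with at least as much weight as it returns.*

*Proof.* Let $z=\mathrm{vol}(I)$, and let $v$ be the volume of $j$. Weights are 1 unless stated otherwise. If $z+v\ge1$, take $I$ and $\{j\}$. So assume that $\eta=1-z-v>0$.

*Suppose that $v>1/2$.* Say that $P\subseteq I$ *fits* if $P\cup\{j\}$ is a batch in which $j$ leads and no token returns. The room beside $j$ is $z+\eta$. So the set of all lending tokens of $I$ fits, any single token fits, and any set of plain tokens of volume at most $(z+\eta)/2$ fits.

- If a fitting set $P$ has volume at least $\eta$, take $I$ and $P\cup\{j\}$.
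- If $z\le\eta$, the set of all plain tokens of $I$ fits. Take $j$ with the plain tokens, and $j$ with the lending tokens. The total volume is at least $2v>1$.
- Otherwise $\eta<z$, and every token of $I$ has volume below $\eta$. Greedily split the plain tokens of $I$ into two sets whose volumes differ by less than $\eta$. Both sets fit, so $I$ is partitioned into three fitting sets, possibly empty. Give weight $1/2$ to $I$, and to each of the three sets together with $j$. The volume is $z+3v/2=1-\eta+v/2$. This exceeds 1 because $2\eta<z+\eta=1-v<v$.

*Suppose that $v\le1/2$.* Then every plain token of $J$ can be a follower. Let $Z$ be the total volume of these tokens, and let $\nu$ be the largest volume of a lending token of $J$, or zero if there is none. If $\nu+2Z\le1$, take $J$ with weight 2. Otherwise let $f$ be a plain token of $J$ of largest volume, $v_f$.

- Assume $2Z-v_f\le1$. The first batch consists of all plain tokens, with $f$ leading and the others whole. The second has all lending tokens as its leader, $f$ returning, and a maximal set of other plain tokens whole. Let $Z'$ be the plain volume of the second batch. The total volume is at least $\nu+Z+Z'$, which exceeds 1 if $Z'=Z$. If $Z'<Z$, maximality gives
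$$\nu+2Z-v_f>1\qquad\text{and}\qquad\nu+2Z'+v_f>1 .$$
Adding these gives $\nu+Z+Z'>1$.

- Assume $2Z-v_f>1$. Then $Z>1/2$, so $j$ is plain and $I$ contains a plain token. Let $i$ be a largest one, of volume $v_i$. Take $I$ with weight 1. Then take two batches of weight $1/2$, one in which $i$ leads and $j$ returns, and one with these roles exchanged. Both also contain the same maximal set of other plain tokens, whole. Let $Z'$ be their common volume. The total volume is $z+Z'\ge Z-v+Z'$, which exceeds 1 if $Z'=Z$. If $Z'<Z$, maximality gives
$$2Z-v-v_i>1\qquad\text{and}\qquad2Z'-v+v_i>1 .$$
Adding these gives $Z-v+Z'>1$.

Properties 1 and 3 hold by construction in every case. ∎

**Lemma 3.9** *Give the tokens at $\tau$ weights $p\ge0$, with total weight at most 1 for each source. If $\bar v=\sum pv\le1$, then $\sum p\cdot\mathrm{val}\le(1+\bar v)\,b_\tau$.*

*Proof.* For $\mu\ge0$, let $\Phi(\mu)$ be the maximum of $\mathrm{val}(J)-\mu\,\mathrm{vol}(J)$ over all selections $J$. The maximisation is separate for each source, so
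$$\sum p\cdot\mathrm{val}\le\Phi(\mu)+\mu\bar v .$$
Take the least $\mu\ge0$ at which some maximiser has volume at most $1/2$. It exists because there are finitely many selections and the empty one is optimal for large $\mu$. This maximiser is a batch with no returning token, so $\Phi(\mu)\le b_\tau$ by Lemma 3.7. If $\mu=0$, we are done.

If $\mu>0$, approaching $\mu$ from below shows that there is also a maximiser of volume above $1/2$. Pass from the first maximiser to the second by changing the choice of one source at a time. Every intermediate selection is a maximiser. The first one with volume above $1/2$ has the form $J=I\cup\{j\}$ of Lemma 3.8.

Add the inequalities of Lemma 3.7 with the weights of Lemma 3.8. By property 3, the weighted value is at most $2b_\tau$. Every token of $J$ has $\mathrm{val}\ge\mu v$, so by properties 1 and 2 the weighted value is at least $\Phi(\mu)+\mu$. Therefore
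$$\Phi(\mu)+\mu\bar v=(1-\bar v)\Phi(\mu)+\bar v\,(\Phi(\mu)+\mu)\le(1+\bar v)\,b_\tau. \qquad∎$$

We now return to the original units and add up.

**Lemma 3.10** *The facility cost of $S$ satisfies $C_f(S)\le4C_f(S^*)+4C_s(S^*)$.*

*Proof.* Let $T_t$ be the total volume of the tokens sent to $t$. A diverted sink receives no token. Apply Lemma 3.9 with the probabilities of the tokens conditioned on $t$ not being diverted, which Lemma 3.4 permits. The expected value of the tokens at $t$ is then at most
$$\big(\Pr[t\text{ is not diverted}]+\mathbb ET_t/U_t\big)\,b_t .$$

Let $\xi_{st}$ be the expectation of the number $\xi_t$ that Lemma 3.5 gives for $s$, counted as zero when $t\notin Q\setminus Q'$. It vanishes unless $U_t\le D_s$. Moreover,
$$\sum_s\xi_{st}\le\mathbb EV_t/U_t\le1,\qquad\sum_t\xi_{st}U_t\le\mathbb Ew\le D_s ,$$
so Lemma 3.3 applies.

Take expectations in Lemma 3.5 and sum over the sources. The terms containing $\xi$ add up to at most $2\sigma$, and the terms $2L_s$ to at most $2Y$. The remaining coefficient of $b_t$ is at most $1+\mathbb EV_t/U_t\le2$; here we use that $V_t=U_t$ when $t$ is diverted. By (3) and the definition of $\sigma$,
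$$A\le2B+2Y+2\sigma\le4B+4C_s(S^*).$$
Finally, $C_f(S)=C_f(S^*)+A-B$ and $B\le C_f(S^*)$. ∎

**Theorem 3.11** *Consider metric UniFL with splittable demands. If $S$ is locally optimum for* `add`, `Single_Pivot` *and* `Double_Pivot` *under scaling $\lambda>0$, then every solution $S^*$ satisfies*
$$C(S)\le(4+\lambda)\,C_f(S^*)+(1+4/\lambda)\,C_s(S^*).$$
*Neither coefficient can be lowered while the other is kept. For $\lambda\le1$ the locality gap is exactly $1+4/\lambda$. In particular, $\Gamma(1)=5$.*

*Proof.* Apply Lemma 3.10 and inequality (2) to the costs $\lambda G_i$. They give
$$C_f(S)\le4C_f(S^*)+\frac4\lambda C_s(S^*),\qquad C_s(S)\le\lambda C_f(S^*)+C_s(S^*).$$
Their sum is the stated bound. For $\lambda\le1$ we have $4+\lambda\le1+4/\lambda$, and Theorem 3.2 supplies the matching lower bounds. ∎
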